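# A Separation-Free Proof for Linear Multiobjective Problems with Decision Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision that is implemented with an error has a set of possible outcomes instead of a single one. Eichfelder, Krüger and Schöbel compare such sets by their worst cases. For linear objectives, a compact perturbation set and a closed convex pointed solid ordering cone, they proved that the decision robust efficient solutions are exactly the efficient solutions of the deterministic problem on the robust feasible set. We give a short self-contained proof of this theorem for weak, ordinary and strict efficiency. All three versions are read off from one identity, which comes from one maximal element of a compact set. No separation theorem, dual cone or induction on the dimension is used. For continuous objectives, we also give short proofs of the same authors' two theorems on supremal sets.

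## 1 Introduction

In practice, a computed solution $x$ is often realized as $x+z$, where the error $z$ is only known to lie in a set $Z$. With several objectives, one then has to compare sets of outcome vectors. It is therefore useful to know when this comparison reduces to one of single vectors.

Worst-case comparisons of outcome sets were studied for uncertain parameters in [EIS14] and for uncertain decisions in [EKS16]. The main theorem of the latter paper on linear objectives, [EKS16, Theorem 28], gives such a reduction if $Z$ is compact and the ordering cone is closed, convex, pointed and solid. Its proof uses Hahn–Banach separation for open and for closed sets, together with the existence of a strictly positive functional on the cone. The theorem can also be deduced from a cancellation law for Minkowski sums in [DF23], which is proved by separation and induction on the dimension. For other set optimization problems that reduce to vector problems, see [EG18].

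In this note, we prove the theorem under its original assumptions, using from analysis only elementary facts about compact sets. To compare two solutions whose objective vectors differ by $v$, we add the direction $-v$ to the ordering cone and consider an error that is maximal for the enlarged cone. The same error serves for all three notions of efficiency.

Section 2 fixes the setting, and Section 3 contains the complete proof. Section 4, which is independent of Section 3, treats continuous objectives and derives the results on supremal sets in [EKS16, Theorems 11 and 22, Proposition 20] from one observation on line segments. Section 5 compares the arguments with earlier ones.

## 2 Decision Robust Efficiency

All notions in this section are taken from [EKS16]. Let $\Omega\subseteq\mathbb{R}^n$ and $f\colon\Omega\to\mathbb{R}^k$. We assume throughout:

- $Z\subseteq\mathbb{R}^n$ is compact and $0\in Z$.
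- The set $X:=\{x\in\mathbb{R}^n\mid \{x\}+Z\subseteq\Omega\}$ of *decision robust feasible* solutions is nonempty.
- $K\subseteq\mathbb{R}^k$ is a closed convex cone which is *pointed*, i.e., $K\cap(-K)=\{0\}$, and *solid*, i.e., $\operatorname{int}(K)\neq\emptyset$.

For $x\in X$ we write $f_Z(x):=\{f(x+z)\mid z\in Z\}$. In statements about [weakly/·/strictly] efficient solutions, $C$ denotes the corresponding set
$$C:=[\operatorname{int}(K)\,/\,K\setminus\{0\}\,/\,K].$$
In each case, $C+K=C$. The open ball of radius $\varepsilon$ around $y$ is denoted by $B(y,\varepsilon)$.

**Definition 1.** *A solution $x^*\in X$ is*

*(a)* [weakly/·/strictly] efficient *for the deterministic problem*
$$(\mathcal P|_X)\qquad \min_{x\in X}f(x)$$
*if no $x\in X\setminus\{x^*\}$ satisfies $f(x^*)-f(x)\in C$;*

*(b)* decision robust [weakly/·/strictly] efficient *if no $x\in X\setminus\{x^*\}$ satisfies $f_Z(x)\subseteq f_Z(x^*)-C$.*

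## 3 Linear Objective Functions

We begin with a form of the classical fact that compact sets have maximal elements, cf. [Wal45]. The cone in the lemma need not be closed or pointed.

**Lemma 2.** *Let $A\subseteq\mathbb{R}^k$ be nonempty and compact, and let $P\subseteq\mathbb{R}^k$ be a convex cone with $0\in P$. Then there is $a\in A$ such that for all $b\in A$*
$$b-a\in P\quad\Rightarrow\quad a-b\in\operatorname{cl}(P).$$

*Proof.* Let $d(y)$ be the distance from $y$ to $P$, and let $q_1,q_2,\ldots$ be a dense sequence in $A$. The function
$$\varphi(y):=\sum_{j\ge1}2^{-j}\,d(y-q_j)$$
is finite and $1$-Lipschitz, so it attains its minimum over $A$ at some $a$.

Let $b\in A$ with $b-a\in P$. Since $P+P\subseteq P$, we have $d(b-q_j)\le d(a-q_j)$ for all $j$. As $\varphi(a)\le\varphi(b)$, equality holds for all $j$. By density, $d(b-q)=d(a-q)$ for all $q\in A$, and $q=b$ gives $d(a-b)=0$. $\square$

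We now turn to the main theorem. As in [EKS16], a linear objective is understood to be defined on all of $\mathbb{R}^n$.

**Theorem 3** ([EKS16, Theorem 28])**.** *Let $f$ be linear. Then $x^*\in X$ is decision robust [weakly/·/strictly] efficient if and only if it is [weakly/·/strictly] efficient for $(\mathcal P|_X)$.*

*Proof.* Let $x\in X$, and put $v:=f(x^*)-f(x)$ and $A:=f(Z)$. The set $A$ is nonempty and compact. By linearity, $f_Z(x)\subseteq f_Z(x^*)-C$ is equivalent to
$$A\subseteq A+\{v\}-C. \tag{1}$$
By Definition 1, it suffices to show that (1) holds if and only if $v\in C$. If $v\in C$, then $0\in\{v\}-C$, and (1) follows.

Conversely, assume (1). Take $a$ from Lemma 2 for the cone
$$P:=\{u-tv\mid u\in K,\ t\ge0\}.$$
By (1), $a=b+v-c$ for some $b\in A$ and $c\in C$. Then $b-a=c-v\in P$, and hence $v-c\in\operatorname{cl}(P)$. This means that
$$(1+t_i)\,v=c+r_i+u_i \tag{2}$$
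for suitable sequences $t_i\ge0$, $u_i\in K$ and $r_i\to0$. Identity (2) shows:

- $v\in K$, because the points $v-r_i/(1+t_i)$ lie in $K$ and converge to $v$.
- If $c\in\operatorname{int}(K)$, then $v\in\operatorname{int}(K)$, because $c+r_i\in\operatorname{int}(K)$ for large $i$.
- If $c\neq0$, then $v\neq0$, because otherwise $-c=\lim u_i\in K$, contrary to pointedness.

Thus $c\in C$ yields $v\in C$. $\square$

**Remark 4.** The existence of maximal elements is already part of what Theorem 3 asserts. Given a compact set $A\subseteq\mathbb{R}^k$ with $0\in A$, let $Z=A\times\{0\}$ and $\Omega=A\times\{0,1\}$, and let $f$ be the projection onto $\mathbb{R}^k$. Then $X=\{0\}\times\{0,1\}$, and both of its points are efficient. The theorem gives $A\not\subseteq A-(K\setminus\{0\})$, i.e., $A$ has a maximal element with respect to $K$. The proof above obtains the entire theorem by using this same principle for a larger cone.

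## 4 Supremal Sets for Continuous Objective Functions

In this section, $f$ is continuous but not necessarily linear, so each $f_Z(x)$ is nonempty and compact. For a nonempty compact set $A\subseteq\mathbb{R}^k$, the set $A-K$ is closed. The *supremal set* of [Nie80, Löh11] is then
$$\operatorname{Sup}(A)=\{y\in A-K\mid(\{y\}+\operatorname{int}(K))\cap(A-K)=\emptyset\}.$$
We write $f_{\mathrm{Sup}}(x):=\operatorname{Sup}(f_Z(x))$. Both theorems below rest on the next lemma.

**Lemma 5.** *Let $A\subseteq\mathbb{R}^k$ be nonempty and compact. Every segment that joins a point of $A-K$ to a point outside $A-K$ meets $\operatorname{Sup}(A)$.*

*Proof.* The segment is connected, so it contains a boundary point $y$ of the closed set $A-K$. If $y+e\in A-K$ for some $e\in\operatorname{int}(K)$, then $\{y+e\}-K$ would be a neighborhood of $y$ inside $A-K$. Hence $y\in\operatorname{Sup}(A)$. $\square$

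### 4.1 Characterization of Decision Robust Efficiency

**Theorem 6** ([EKS16, Theorem 11])**.** *Let $f$ be continuous. Then $x^*\in X$ is decision robust [weakly/·/strictly] efficient if and only if no $x\in X\setminus\{x^*\}$ satisfies $f_{\mathrm{Sup}}(x)\subseteq f_{\mathrm{Sup}}(x^*)-C$.*

*Proof.* Since $C+K=C$, an inclusion $A\subseteq A'-C$ is equivalent to $A-K\subseteq(A'-K)-C$. It therefore suffices to prove $\operatorname{Sup}(A)-K=A-K$ for nonempty compact $A$. The inclusion "$\subseteq$" follows from the definition.

For the other one, let $a\in A$ and $e\in K\setminus\{0\}$. As $e$ has positive distance from $-K$ and $A$ is bounded, $a+te\notin A-K$ for large $t$. By Lemma 5, $a+se\in\operatorname{Sup}(A)$ for some $s\ge0$. Hence $\{a\}-K\subseteq\operatorname{Sup}(A)-K$. $\square$

### 4.2 Continuity

The first inclusion in the next theorem is [EKS16, Theorem 22], and the last assertion is [EKS16, Proposition 20].

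**Theorem 7.** *Let $f$ be continuous, $x^0\in X$ and $\varepsilon>0$. Then there is $\delta>0$ such that all $x\in X$ with $\|x-x^0\|<\delta$ satisfy*
$$f_{\mathrm{Sup}}(x)\subseteq f_{\mathrm{Sup}}(x^0)+B(0,\varepsilon)\quad\text{and}\quad f_{\mathrm{Sup}}(x^0)\subseteq f_{\mathrm{Sup}}(x)+B(0,\varepsilon).$$
*In particular, $f_{\mathrm{Sup}}$ is lower semicontinuous: an open set that meets $f_{\mathrm{Sup}}(x^0)$ also meets $f_{\mathrm{Sup}}(x)$ for all $x\in X$ near $x^0$.*

*Proof.* Choose $e\in\operatorname{int}(K)$ with $\|e\|<\varepsilon$. The pairs $(x,z)$ for which both vectors
$$e\pm\big(f(x+z)-f(x^0+z)\big)$$
lie in $\operatorname{int}(K)$ form a relatively open subset of $X\times Z$ containing $\{x^0\}\times Z$. As $Z$ is compact, there is $\delta>0$ such that this subset contains all $(x,z)\in X\times Z$ with $\|x-x^0\|<\delta$. Fix such an $x$, and let $A,A'$ be the sets $f_Z(x),f_Z(x^0)$ in either order. Then
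$$A\subseteq A'+\{e\}-\operatorname{int}(K)\quad\text{and}\quad A'\subseteq A+\{e\}-\operatorname{int}(K). \tag{3}$$

Let $y\in\operatorname{Sup}(A)$. The first inclusion in (3) gives $y-e\in A'-K$. Moreover, $y+e\notin A'-K$, since otherwise the second inclusion would give $y\in A-\operatorname{int}(K)$, contrary to $y\in\operatorname{Sup}(A)$. By Lemma 5, the segment from $y-e$ to $y+e$ meets $\operatorname{Sup}(A')$. Thus $y\in\operatorname{Sup}(A')+B(0,\varepsilon)$, which proves both inclusions of the theorem.

Finally, if $V$ is open and $y\in V\cap f_{\mathrm{Sup}}(x^0)$, apply the second of them with an $\varepsilon$ such that $B(y,\varepsilon)\subseteq V$. $\square$

## 5 Relationship to Proofs in the Literature

### 5.1 Relationship to Separation and Cancellation Arguments

The proof of Theorem 3 in [EKS16] also tests the set inclusion at an extremal error. There, the error maximizes a linear functional that is larger at every point of $C$ than at $v$. This functional comes from three different results: separation from an open convex set, separation from a closed convex set, and, for $v=0$ and $C=K\setminus\{0\}$, the existence of a strictly positive functional [Jah11, Theorem 3.38]. Lemma 2 replaces all three, and the choice of the extremal error no longer depends on $C$.

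The implication from (1) to $v\in C$ is an instance of known cancellation laws. For $C=K$ it follows from Rådström's lemma [Råd52], which is proved by iterating the inclusion. For $C=\operatorname{int}(K)$ it follows from [DF23, Proposition 2.3], which is proved by separation. For $k\geq 2$, the set $K\setminus\{0\}$ is neither closed nor open. It is covered, along with the other two sets, by the finite-dimensional law [DF23, Proposition 2.16]. That law is more general than what we need. Its proof applies a separation theorem at each step of an induction on the dimension, and its authors point to an earlier version based on lexicographic separation. The argument in Section 3 uses neither tool and applies unchanged if $\mathbb{R}^k$ is replaced by any real normed space.

The ingredients of our proof are classical. The existence of maximal elements for closed preorders on compact sets goes back to [Wal45]. Weighted series such as $\varphi$ are a standard way of constructing utility functions, see, e.g., [Pel70], and adjoining a ray to a cone is the usual step in extending a vector order. Our contribution is to combine these so that all three cases reduce to (2).

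### 5.2 Relationship to Earlier Arguments for Supremal Sets

The description of supremal sets as boundaries is known from [Löh11]. The reduction of Theorem 6 to $\operatorname{Sup}(A)-K=A-K$ is that of [EKS16], where the identity is derived from results in [Löh11].

Symmetric order intervals and segments crossing a boundary also occur in the continuity proofs of [EKS16]. There, Proposition 20 and Theorem 22 are proved separately, each by nested arguments by contradiction, using a lemma on neighborhoods and the upper semicontinuity of $f_Z$. The saving in Theorem 7 comes from the symmetric estimate (3) and from prescribing the segment, which gives both statements at once.

## 6 Conclusions

For linear objectives, a compact perturbation set and a closed convex pointed solid cone, the equivalence of decision robust and deterministic efficiency follows from the existence of one maximal element. For continuous objectives in the same setting, the characterization by supremal sets and the continuity of these sets follow from the fact that a segment leaving $A-K$ meets $\operatorname{Sup}(A)$.
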